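# Vector Quantization for Distributed Estimation with Unknown Noise Covariance: The Minimax Error

Claude

*Autonomous unpublished manuscript*

**Abstract**—A $p$-dimensional parameter lying in a known ball is observed by $N$ sensors in Gaussian noise with a common covariance matrix. Each sensor transmits once, sends $B\le p$ bits, and may use feedback from the fusion center. When the covariance is known, hyperplane quantizers aligned with its eigenvectors gain up to a factor of $p$ from its anisotropy. We determine how much of this gain survives when the covariance is unknown. Suppose that its eigenvalues are at most $d_1\ge\dots\ge d_p$, that the squared radius of the ball is at least $\sum_jd_j$, and that $N$ exceeds $p$ by a polylogarithmic factor. We show that the minimax mean-square error over all quantizers is, up to universal constants,
$$\frac{\sum_jd_j}{N}+\frac{\big(\sum_j\sqrt{d_j}\big)^2+p\,T\big(\Theta(NB^2/p)\big)}{NB},\qquad T(K)=\min_{t_j\ge0,\ \sum_jjt_j\le K}\ \sum_jd_je^{-t_j}.$$
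One hyperplane-based scheme attains this order without knowing the $d_j$. For one-bit sensors and noise of unit level in an unknown subspace of dimension $1\ll r\ll p$, we also find the exact constants. The error is asymptotically $\pi pr/(2N)$ when $N\ll pr^2$, and $\pi r^2/(2N)$ when $N\gg pr^2\ln p$.

**Index Terms**—Distributed estimation, feedback, minimax error, unknown covariance, vector quantization, wireless sensor networks.

## I. INTRODUCTION

In a wireless sensor network, a sensor can usually afford to report only a few bits about what it observes. When the observation is a vector, the quantizer must decide which directions those bits describe. The best choice depends on the noise, whose structure is often unknown when the network is deployed.

The problem is well understood when the Gaussian noise distribution is known. Ribeiro and Giannakis [2] used one bit per sensor along each eigenvector of the noise covariance. Fang and Li [1] used a single hyperplane per sensor, and assigned sensors to eigenvectors in proportion to the square roots of the eigenvalues $d_j$. The resulting asymptotic error is $\frac{\pi}{2N}(\sum_j\sqrt{d_j})^2$. Per transmitted bit, this improves on [2] by up to a factor of $p$. Scalar efficiency was studied in [3], and minimax rates for white noise in [4]–[6].

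The gain in [1] requires the fusion center (FC) to know the eigenvectors. For fixed $p$ and $N\to\infty$, learning them costs a negligible fraction of the sensors. However, the gain is large only when $p$ is large, and then the eigenvectors contain far more unknowns than the parameter. One might hope to obtain the gain without learning them, perhaps by using quantizers other than hyperplanes. Earlier work on unknown noise [7], [8] treats a scalar variance, where this issue does not arise. A related question has been studied under differential privacy [9], [10], but those bounds do not concern quantized data.

In this paper, we determine the minimax error up to universal constants for every profile of eigenvalue bounds and every message length $B\le p$. We assume sequential feedback, a bounded parameter, and a number of sensors exceeding $p$ by a polylogarithmic factor. Roughly speaking, the network can exploit the leading $B\sqrt{N/p}$ eigenvectors. The remaining noise does as much harm as white noise of the same total power, whatever quantizers are used. Hyperplanes are order-optimal, but the allocation of one bit per sensor favored in [1] can be worse than another allocation by a power of $p$.

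The main difficulty is the lower bound. The hard covariances are singular, so the observation laws are mutually singular and Fisher information bounds such as [5] do not capture the loss. We instead compare the true experiment with one in which the noise is confined to a random affine section. The quantized data barely distinguish the two, yet in the second experiment an entire high-dimensional vector is invisible. To our knowledge this change of measure is new. The estimate that controls it builds on the analysis of random equators by Klartag and Regev [11]. Our upper bound combines one-bit subspace learning, as in [12], with recursive preconditioning, as in [13], [14].

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\lambda_j(\cdot)$ is the $j$th largest eigenvalue, and $\preceq$ is the semidefinite order. The standard normal density and distribution function are $\phi$ and $\Phi$, and KL is relative entropy in nats. The letters $c,C$ denote positive universal constants that may change between occurrences.

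Section II gives the model, and Section III states the main results. Sections IV and V develop the scheme. Section VI develops the lower bound, Section VII discusses consequences, and Section VIII concludes.

## II. PROBLEM FORMULATION

Sensor $n$ observes
$$x_n=\theta+w_n\in\mathbb R^p,\qquad n=1,\dots,N,$$
where the $w_n$ are independent $\mathcal N(0,R)$ vectors. The sensors transmit in turn, once each. Sensor $n$ partitions $\mathbb R^p$ into at most $2^B$ Borel cells, where $1\le B\le p$, and reports the cell containing $x_n$. The partition may depend on all earlier messages and on shared randomness. A scheme is *hyperplane-based* if every transmitted bit has the form $1\{c^Tx_n>\tau\}$.

Given $d_1\ge\dots\ge d_p\ge0$, the minimax error is
$$\mathcal M=\inf_{\text{schemes}}\ \sup_{\|\theta\|\le\rho,\ \ \lambda_j(R)\le d_j\ \forall j}E\|\hat\theta-\theta\|^2 .$$
Define
$$D=\sum_jd_j,\qquad S=\sum_j\sqrt{d_j},\qquad L=\ln(eN\rho).$$
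We assume throughout that
$$1\le D\le\rho^2,\qquad N\ge C_0\,pL^5,\tag{1}$$
where $C_0$ is a sufficiently large universal constant. The condition $D\ge1$ fixes the unit of measurement. Estimates are always projected onto the ball $\|\theta\|\le\rho$.

## III. MINIMAX ERROR ANALYSIS

### A. Known Covariance

Let $I_1=2/\pi$, and let $I_B=2B\ln2$ for $B\ge2$. Suppose that $z$ is standard Gaussian and that $f_1,\dots,f_{2^B}\ge0$ sum to one. With $q_i=Ef_i(z)$,
$$\sum_i\frac{\|E[zf_i(z)]\|^2}{q_i}\le I_B.\tag{2}$$
This follows from the standard bounds $\|E[zf_i]\|\le\phi(\Phi^{-1}(q_i))$ and $\phi(\Phi^{-1}(q))^2\le\min\{\frac2\pi q(1-q),\,2q^2\ln\frac1q\}$. The argument of [5] then gives our benchmark.

**Proposition 1:** Even if $R=\operatorname{diag}(d_j)$ is known, every scheme has worst-case error at least
$$\max\left\{\frac{S^2}{NI_B+\pi^2p},\ \frac{D}{N+\pi^2p}\right\}.$$

*Proof:* Discard the coordinates with $d_j=0$. Give the others independent cosine-squared priors on $[-a_j,a_j]$, where $a_j^2=\rho^2\sqrt{d_j}/S$. Let $J_j$ be the average Fisher information about $\theta_j$ in the messages. By the van Trees inequality [15], the error in coordinate $j$ is at least $1/(J_j+\pi^2/a_j^2)$.

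The chain rule and (2) give $\sum_jd_jJ_j\le NI_B$. Also $d_jJ_j\le N$ and $\sum_jd_j/a_j^2=S^2/\rho^2\le p$. The first bound follows by Cauchy–Schwarz, and the second by summing over coordinates. ∎

### B. Unknown Covariance

Define the *residual noise power*
$$T(K)=\min\Big\{\sum_jd_je^{-t_j}:\ t_j\ge0,\ \sum_jj\,t_j\le K\Big\}.\tag{3}$$
The optimality conditions give the reverse water-filling form $T(K)=\sum_j\min(d_j,\nu j)$, where $\nu$ solves $\sum_jj\ln^+\frac{d_j}{\nu j}=K$.

**Theorem 1:** Under (1),
$$c\left[\frac DN+\frac{S^2+p\,T(CNB^2/p)}{NB}\right]\le\mathcal M\le C\left[\frac DN+\frac{S^2+p\,T(cNB^2/p)}{NB}\right].$$
The upper bound is attained by a hyperplane-based scheme that depends only on $p,N,B$ and $\rho$.

*Proof:* See Section V for the upper bound, and Section VI and Appendix D for the lower bound. ∎

**Theorem 2:** Let $B=1$, $d_1=\dots=d_r=1$, and $d_j=0$ for $j>r$. Consider any sequence of problems satisfying (1), with $r\to\infty$ and $r/p\to0$.

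1. If $N/(pr^2)\to0$, then $\mathcal M\sim\dfrac{\pi}{2}\dfrac{pr}{N}$.
2. If $N/(pr^2\ln p)\to\infty$, then $\mathcal M\sim\dfrac{\pi}{2}\dfrac{r^2}{N}$.

*Proof:* See Appendix E. ∎

*Remarks:* The term containing $T$ is the price of not knowing $R$. Reducing the contribution of the $j$th eigenvalue to this term by a factor of $e$ costs on the order of $pj/B^2$ sensors. The two values in Theorem 2 are the formula of [1] evaluated, respectively, for white noise of total power $r$ and for the true noise. In the first regime, therefore, no quantizer gains anything from the anisotropy, even in the leading constant.

## IV. QUANTIZER DESIGN: THRESHOLDS AND SENSOR ALLOCATION

We first assume that orthonormal compression vectors $c_1,\dots,c_p$ are given. Write
$$\theta_i=c_i^T\theta,\qquad\sigma_i^2=c_i^TRc_i,\qquad\bar\sigma_i^2=\sigma_i^2+N^{-2}.$$
In this section every threshold is perturbed by an independent $\mathcal N(0,N^{-2})$ variable, so that the effective noise variance is $\bar\sigma_i^2$.

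*Proposed strategy:* Fix $0<\epsilon\le1/10$.

1) *Pilot.* For each $i$, locate the quantiles of levels $\Phi(0)$ and $\Phi(1)$ by bisection of $[-3\rho,3\rho]$. Use $CL$ steps, each decided by the empirical frequency from $CL/\epsilon^2$ sensors. Let $m_i$ be the first estimate. Let $\hat\sigma_i$ be the difference of the two, raised to $1/N$ if it is smaller.

2) *Allocation.* If $n'$ sensors remain, give coordinate $i$
$$n_i=\min\Big\{n',\ 2+\Big\lfloor(Bn'-2p)\hat\sigma_i\Big/\sum\nolimits_j\hat\sigma_j\Big\rfloor\Big\}$$
distinct sensors. With a cyclic assignment, each sensor serves at most $B$ coordinates.

3) *Refinement.* Start at $\tau_1=m_i$. The $k$th sensor serving coordinate $i$ reports the sign $b_k=\pm1$ of its comparison with $\tau_k$. The FC sets $\tau_{k+1}$ to the point of $[m_i-2\epsilon\hat\sigma_i,\,m_i+2\epsilon\hat\sigma_i]$ nearest to $\tau_k+\gamma_ib_k/k$, where
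$$\gamma_i=\frac{\hat\sigma_i}{2(1-\epsilon)\phi(4\epsilon)}.$$
The last iterate estimates $\theta_i$. This is a Robbins–Monro recursion; see also [3].

**Lemma 1:** If $N\ge C\epsilon^{-3}pL^2$ and the strategy uses $n\in[N/2,N]$ sensors, then
$$E\|\hat\theta-\theta\|^2\le(1+C\epsilon)\frac{\pi}{2n}\left[\frac{(1+\sum_i\sigma_i)^2}{B}+D+1\right].\tag{4}$$

*Proof:* See Appendix A. ∎

It remains to find a basis in which $\sum_i\sigma_i$ is small.

## V. QUANTIZER DESIGN: LEARNING THE COMPRESSION VECTORS

### A. Measuring a Second Moment with Hyperplanes

Suppose that a sensor holds a Gaussian vector $y$, not necessarily centered. Let $\Sigma=Eyy^T$, and suppose that a number $s^2\ge\max(1,\operatorname{tr}\Sigma)$ is known. Let $g\sim\mathcal N(0,I)$ and $g_0\sim\mathcal N(0,1)$ be shared. We use two measurements.

In the first, the sensor sends $b=1\{g^Ty>s(1+g_0)\}$, and the FC forms
$$Z=s^2b\,(gg^T-I).\tag{5}$$
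The second is available when $B\ge2$. Let $\hat y$ and $\hat y'$ each be an average of $\lfloor B/2\rfloor$ vectors $s\operatorname{sgn}(g^Ty-sg_0)\,g$, with a fresh pair $(g,g_0)$ in every term. The sensor sends the signs, and the FC forms
$$Z=\tfrac12(\hat y\hat y'^T+\hat y'\hat y^T).\tag{6}$$

Put $\xi=s/\sqrt{s^2+\|y\|^2}$. Gaussian integration by parts gives $E[Z\mid y]=\psi\,yy^T$, where $\psi=\xi^3\phi(\xi)$ for (5) and $\psi=\frac2\pi\xi^2$ for (6). In both cases $0\le\psi\le1$, and $\psi\ge1/200$ when $\|y\|^2\le12s^2$.

The event $\|y\|^2>12s^2$ has probability at most $1/12$. Since $E(v^Ty)^4\le3(v^T\Sigma v)^2$, Cauchy–Schwarz shows that this event carries at most half of $E(v^Ty)^2$. Hence
$$\kappa\Sigma\preceq EZ\preceq\Sigma,\qquad\kappa=1/400.\tag{7}$$

### B. An Iterative Algorithm

*Proposed strategy:* Run the pilot of Section IV in the standard basis with $\epsilon=1/10$. Let $m=(m_i)$, and set
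$$\mu_0=2\sum_i\hat\sigma_i^2,\qquad\mu_t=2^{-t}\mu_0,\qquad H_0=2\mu_0I,\qquad s_0=1.$$
Round $t$ uses $y=H_t^{-1/2}(x_n-m)$ and $s=s_t$, so that every bit is a hyperplane test on $x_n$.

1) Average $Z$ over $\lceil Cp(L+s_t^4/B^2)\rceil$ sensors to obtain $\hat\Sigma$. Use (5) if $B=1$, and (6) otherwise.

2) Average the trace of (5) over $\lceil CpL\rceil$ further sensors to obtain $\hat v$.

3) With $\Gamma=6/\kappa^2$ and $(\cdot)_+$ denoting the positive part, set
$$H_{t+1}=H_t^{1/2}\big(\hat\Sigma+\tfrac16I\big)_+H_t^{1/2}+\mu_{t+1}I,\qquad s_{t+1}^2=\max\{1,\ \Gamma\hat v+s_t^2/4\}.$$

Stop when $\mu_t\le\mu_0/p^2$, or when another round would raise the number of sensors spent on rounds above $N/4$. The compression vectors are the eigenvectors of the last $H_t$, in decreasing order of eigenvalue. Then apply Section IV with all remaining sensors, of which there are at least $N/2$.

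Define $W(\mu)=\sum_j\min(d_j,\mu)$.

**Lemma 2:** With probability at least $1-C/p$, we have $\mu_0\le CD$, and each round $t$ requests at most
$$Cp\left[L+\Big(\frac{W(\mu_t)}{B\mu_t}\Big)^2\right]\tag{8}$$
sensors. Moreover, if $\mu$ is the final level and $h=\#\{j:d_j>\mu\}$, then
$$\sum_{i\le h+1}\sigma_i\le CS,\qquad\sum_{i>h+1}\sigma_i\le C\sqrt{pW(\mu)}.\tag{9}$$

*Proof:* See Appendix B. ∎

### C. Proof of the Upper Bound in Theorem 1

Let $K=cNB^2/p$, and let $(t_j)$ attain the minimum in (3). Define
$$n(y)=\#\{j:\ d_je^{-t_j}<y\le d_j\}.$$
A sum of $n$ distinct positive integers is at least $n^2/2$. Therefore
$$\int_0^\infty n(y)^2\,\frac{dy}{y}\le2\sum_jjt_j\le2K.$$
Also $\int_0^\mu n(y)\,dy\ge W(\mu)-T(K)$. Whenever $W(\mu)\ge2T(K)$, Cauchy–Schwarz thus gives
$$\Big(\frac{W(\mu)}\mu\Big)^2\le\frac4\mu\int_0^\mu n(y)^2\,dy.$$
Since $\sum_{t:\mu_t\ge y}1/\mu_t\le2/y$, it follows that
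$$\sum_{t:\,W(\mu_t)\ge2T(K)}\Big(\frac{W(\mu_t)}{\mu_t}\Big)^2\le16K.$$

There are at most $2\log_2p+1$ rounds. By (8) and (1), the rounds with $W(\mu_t)\ge2T(K)$ all fit within the budget if $c$ is small enough. On the event of Lemma 2, the final level therefore satisfies either $W(\mu)\le2T(K)$ or $W(\mu)\le p\mu\le CD/p$. Since $D\le S^2$, (9) yields
$$\Big(\sum_i\sigma_i\Big)^2\le C\,[S^2+pT(K)].$$
The complementary event has probability at most $C/p$, and on it $(\sum_i\sigma_i)^2\le pD\le pS^2$. Applying (4) with $\epsilon=1/10$ proves the bound. ∎

## VI. LOWER BOUND FOR ARBITRARY VECTOR QUANTIZERS

### A. Random Affine Sections of the Noise

Split a standard Gaussian vector $z$ of dimension at most $p$ into blocks $z_l\in\mathbb R^{r_l}$, with $r_l\ge3$. Fix $a>0$ and a nonempty set $\mathcal L$ of blocks, and let $r=\min_{l\in\mathcal L}r_l$.

For $l\in\mathcal L$, draw independent uniform unit vectors $u_l\in\mathbb R^{r_l}$. Given $u=(u_l)$, define $z^u$ by replacing each of these blocks with
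$$z_l^u=a\sqrt{r_l}\,u_l+\sqrt{(\|z_l\|^2-a^2r_l)_+}\ v_l,\tag{10}$$
where $v_l$ is an independent uniform unit vector orthogonal to $u_l$. The component along $u_l$ is now a constant. Thus $z^u$ and $z$ have mutually singular laws. Nevertheless, a quantizer that does not know $u$ can hardly distinguish them.

For a partition with cells indexed by $2^B$ labels, let $q$ and $q^u$ be the distributions of the label under $z$ and $z^u$. Define
$$\tilde q^u_i=(1-\alpha)q^u_i+\alpha2^{-B},\qquad\alpha=e^{-3L}.$$

**Lemma 3:** Every partition has weights $0\le\Omega_{\mathcal L}\le C$, with $\sum_l\Omega_{\{l\}}\le C$, for which the following holds. If $0<\eta\le1/2$ and $BL^2(a^2+1/r)\le c\eta^2$, then
$$E_u\mathrm{KL}(q\,\|\,\tilde q^u)\le\frac{1+C\eta}{2}I_Ba^2+C\frac{B^2}{r^2}\Big(\Omega_{\mathcal L}+\frac Br\Big)+Ce^{-3L}.\tag{11}$$

*Proof:* See Appendix C. ∎

### B. A Change of Measure

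Choose disjoint blocks of indices, of sizes $r_l$ and total size $\bar r<p$. Let $\delta_l$ be the smallest $d_j$ in block $l$.

**Lemma 4:** Let a scheme have worst-case error $\mathcal E$. There are weights $0\le\bar\Omega_{\mathcal L}\le C$, with $\sum_l\bar\Omega_{\{l\}}\le C$, such that under the conditions of Lemma 3,
$$\frac{p-\bar r}{2}\ln\left(1+\frac{a^2\sum_{l\in\mathcal L}r_l\delta_l}{\mathcal E+4N^{-3}}\right)\le8pLa^2+N\left[\frac{1+C\eta}{2}I_Ba^2+C\frac{B^2}{r^2}\Big(\bar\Omega_{\mathcal L}+\frac Br\Big)\right]+C.\tag{12}$$

*Proof:* Let $\Delta$ be the diagonal matrix equal to $\delta_l$ on block $l$ and to zero elsewhere. Draw a Haar orthogonal matrix $U$ and, independently, $\theta\sim\mathcal N(0,\frac{\rho^2}{16pL}I)$. The observations are
$$x_n=\theta+U\Delta^{1/2}z_n,$$
with independent standard Gaussian $z_n$. Their covariance satisfies the eigenvalue bounds.

For $t\ge4$ we have $x1\{x>t\}\le te^{(x-t)/4}$. Applying this to a $\chi_p^2$ variable with $t=16pL$ gives
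$$E[\|\theta\|^2;\|\theta\|>\rho]\le\rho^22^{p/2}e^{-4pL}\le N^{-3}.$$
The Bayes error is therefore at most $\mathcal E'=\mathcal E+4N^{-3}$. Fix a value of the shared randomness for which this remains true.

*The two experiments.* Let $P$ be the joint law of $\theta$, $U$, the messages $\mathbf m$, and an independent copy of $u$. Define
$$h=a\sum_{l\in\mathcal L}\sqrt{r_l\delta_l}\,Uu_l,\qquad\theta'=\theta+h.$$
Then $\|h\|^2=a^2\sum_{\mathcal L}r_l\delta_l\le a^2\rho^2$ is deterministic, and we may assume it is positive.

Let $F$ be the orthogonal complement of the $u_l$ within the span of all the blocks, and let $V=(u,U|_F)$. Given $V$, the vector $h$ is uniform on a sphere in $(UF)^\perp$. This space has dimension $n_0\ge p-\bar r+1$.

Under a second law $Q$, keep the distribution of $(U,u)$. Draw $\theta'$ independently from the Gaussian prior, and set $\theta=\theta'-h$. Generate each message from $\tilde q^u$, for the partition of $z$ induced by that sensor's quantizer.

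By (10), $\theta+U\Delta^{1/2}z^u$ equals $\theta'$ plus the image under $U$ of a vector in $F$. Its law depends only on $(\theta',V)$. Hence, under $Q$, the vector $h$ remains uniform on its sphere given $(V,\theta',\mathbf m)$.

*Upper bound on the divergence.* The shift of the prior contributes at most $8pLa^2$ to $\mathrm{KL}(P\|Q)$. Under $P$, the vector $u$ is independent of $\theta$, $U$ and the earlier messages. Lemma 3 therefore applies to each sensor in the chain rule, despite the feedback. Let $\bar\Omega_{\mathcal L}$ be the expected weight, averaged over sensors. Then $\mathrm{KL}(P\|Q)$ is at most the right side of (12).

*Lower bound on the divergence.* Any law on the unit sphere of $\mathbb R^{n_0}$ whose mean has norm $m$ has divergence at least
$$-\tfrac{n_0-1}{2}\ln(1-m^2)\tag{13}$$
from the uniform law. To see this, let $\Lambda$ be the log moment generating function of one uniform coordinate. It satisfies $\Lambda''+\Lambda'^2+(n_0-1)\Lambda'/t=1$. Since $\Lambda''\ge0$, its Legendre transform has derivative at least $(n_0-1)m/(1-m^2)$ at $m$. Integration gives (13).

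Apply (13) conditionally on $(V,\theta',\mathbf m)$ and use Jensen's inequality:
$$\mathrm{KL}(P\|Q)\ge\frac{p-\bar r}{2}\ln\frac{\|h\|^2}{E_P\|h-E_P[h\mid V,\theta',\mathbf m]\|^2}.$$
The conditioning variables determine $\theta'-\hat\theta=h-(\hat\theta-\theta)$. Under $P$, the two terms on the right are uncorrelated, because $h$ is linear in the independent centered vector $u$. A scalar multiple of $\theta'-\hat\theta$ therefore estimates $h$ with error at most $\|h\|^2\mathcal E'/(\|h\|^2+\mathcal E')$. This proves (12). ∎

## VII. DISCUSSIONS

All statements in this section are subject to (1).

### A. How Many Sensors Are Needed?

Let $B=1$. For the rank-$r$ profile of Theorem 2,
$$\tfrac r2e^{-4K/r^2}\le T(K)\le re^{-K/r^2}.$$
The upper bound uses $t_j=K/r^2$. The lower bound uses Jensen's inequality over $r/2\le j\le r$. Thus the minimax error has order
$$\frac{r^2+pr\,e^{-\Theta(N/(pr^2))}}{N}.$$
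When $r/p\to0$, the known-covariance rate is reached at $N$ of order $pr^2\ln(p/r)$, and no earlier. This exceeds the number of parameters of the noise subspace by more than a factor of $r$.

For $d_j=j^{-\beta}$ with fixed $\beta>2$, the water-filling formula gives $T(K)\asymp K^{(1-\beta)/2}$ for $1\le K\le p^2/4$. With constants depending on $\beta$,
$$\mathcal M\asymp\frac1N+\Big(\frac pN\Big)^{(\beta+1)/2}.$$
The dimension-free error of [1] is then attainable precisely when $N\gtrsim p^{(\beta+1)/(\beta-1)}$.

### B. How Should a Bit Budget Be Distributed?

Fix the total number $NB$ of bits. With known covariance, one bit per sensor is order-optimal. With unknown covariance, the argument of $T$ increases with $B$, so longer messages can be much better.

For example, take the rank-$r$ profile with $r=\lfloor\sqrt p\rfloor$ and $\rho=p$, and let the budget be $p^2$ bits. By Theorem 1, the best one-bit scheme has error of order $p^{-1/2}$. With $B=\lceil C\ln p\rceil$ bits from correspondingly fewer sensors, the error has order $p^{-1}$.

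### C. Nonsingular Noise

The lower bounds do not depend on exact singularity. They remain valid if $\sigma^2I$ is added to every covariance in the class, because the sensors could have added that noise themselves.

## VIII. CONCLUSION

We characterized, up to universal constants and under (1), the minimax error of sequential distributed estimation in Gaussian noise with a common unknown covariance. The cost of the unknown eigenvectors is given by a reverse water-filling problem, and hyperplane quantizers with feedback attain it. For low-rank noise and one-bit sensors, we found the exact constants on both sides of the transition. The constants within the transition, networks with fewer sensors than dimensions, and protocols in which a sensor transmits repeatedly remain open.

## APPENDIX A
## PROOF OF LEMMA 1

Suppose that a bisection midpoint is farther than $\epsilon\bar\sigma_i/4$ from the target quantile. Its distribution function value then differs from the target level by at least $\epsilon/20$. By Hoeffding's inequality, all decisions at such midpoints are correct, except with probability $e^{-5L}$ per coordinate.

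The retained interval then always meets the $\epsilon\bar\sigma_i/4$-neighborhood of the target. Its final length is at most $\epsilon/(4N)$. Hence, except with probability $pe^{-5L}$,
$$|m_i-\theta_i|\le\epsilon\bar\sigma_i,\qquad|\hat\sigma_i-\bar\sigma_i|\le\epsilon\bar\sigma_i\quad\text{for all }i.\tag{14}$$

Assume (14). The projection interval contains $\theta_i$ and lies within $4\epsilon\bar\sigma_i$ of it. Since $E[b_k\mid\tau_k]=2\Phi((\theta_i-\tau_k)/\bar\sigma_i)-1$, the choice of $\gamma_i$ gives
$$\gamma_i(\theta_i-\tau_k)E[b_k\mid\tau_k]\ge(\theta_i-\tau_k)^2.$$
Thus $e_k=E(\tau_k-\theta_i)^2$ satisfies $e_{k+1}\le(1-2/k)e_k+\gamma_i^2/k^2$. Induction from $k=2$ gives $e_{k+1}\le\gamma_i^2/k$.

Now $\gamma_i^2\le(1+C\epsilon)\frac\pi2\bar\sigma_i^2$, $n'\ge(1-\epsilon)n$, and
$$\frac1{n_i}\le\frac1{n'}+\frac{\sum_j\hat\sigma_j}{(Bn'-2p)\hat\sigma_i}.$$
Sum over $i$, using $\sum_i\bar\sigma_i\le1+\sum_i\sigma_i$ and $\sum_i\bar\sigma_i^2\le D+1/N$. Failure of (14) adds at most $4\rho^2pe^{-5L}\le N^{-3}$. This proves (4). ∎

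## APPENDIX B
## PROOF OF LEMMA 2

Let $M=R+(\theta-m)(\theta-m)^T$. On (14), we have $\operatorname{tr}M\le\mu_0\le CD$. By interlacing, $\lambda_{j+1}(M)\le d_j$. Put $\Sigma_t=H_t^{-1/2}MH_t^{-1/2}$. We prove by induction that
$$\kappa M+\mu_tI\preceq H_t\preceq3(M+\mu_tI),\qquad s_t^2\ge\operatorname{tr}\Sigma_t.\tag{15}$$
This holds for $t=0$.

*Concentration.* Assume (15), so that $\|\Sigma_t\|\le1/\kappa$. For every unit vector $v$, the variable $v^TZv$ has subexponential norm at most $C(1+s_t^2/B)$. For (5) with $B=1$, this is immediate. For (6), the conditional mean of $v^T\hat y$ given $y$ is at most $|v^Ty|$ in absolute value. The remainder has sub-Gaussian norm at most $Cs_t/\sqrt B$, and the claim follows by taking a product. The trace of (5) has subexponential norm at most $Cs_t^2\sqrt p$.

Bernstein's inequality and a net of $9^p$ unit vectors [16] now give
$$\|\hat\Sigma-E\hat\Sigma\|\le\tfrac16,\qquad|\hat v-E\hat v|\le\frac{s_t^2}{4\Gamma},$$
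except with probability $Ce^{-3p}+Ce^{-3L}$. The total failure probability, over the pilot and all rounds, is at most $C/p$.

*Induction.* By (7),
$$\kappa M+\mu_{t+1}I\preceq H_{t+1}\preceq M+\tfrac13H_t+\mu_{t+1}I\preceq3(M+\mu_{t+1}I).$$
Let $f_t=\operatorname{tr}[M(M+\mu_tI)^{-1}]$. Then $f_t\le f_{t+1}\le2f_t$, and the matrix bounds give $f_t/3\le\operatorname{tr}\Sigma_t\le f_t/\kappa$. Hence
$$\operatorname{tr}\Sigma_{t+1}\le\frac6\kappa\operatorname{tr}\Sigma_t\le\Gamma E\hat v\le s_{t+1}^2,$$
which completes the induction.

We also have $s_{t+1}^2\le1+Cf_t+s_t^2/2$. Therefore $s_t^2\le C(1+f_t)\le C(1+W(\mu_t)/\mu_t)$, which gives (8).

*The final basis.* The final matrix $H$ satisfies $R\preceq H/\kappa$ and $\lambda_i(H)\le3(d_{i-1}+\mu)$ for $i\ge2$. Thus $\sigma_i^2\le Cd_{i-1}$ for $2\le i\le h+1$. Since also $\sigma_1^2\le d_1$, the first part of (9) follows.

The compression of $R$ to the span of the remaining vectors has norm at most $C\mu$, and its $j$th eigenvalue is at most $d_j$. Its trace is therefore at most $CW(\mu)$. Cauchy–Schwarz gives the second part. ∎

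## APPENDIX C
## PROOF OF LEMMA 3

Put $J=\lceil B+5L\rceil$ and $\beta=a^2+1/r$. By joint convexity of KL, it suffices to condition on the radii $\|z_l\|$ of all blocks and then average.

The event that $\|z_l\|^2<(1-\eta)r_l$ for some $l\in\mathcal L$ has probability at most $pe^{-\eta^2r/4}\le e^{-5L}$. The divergence never exceeds $J$, so this event contributes at most $Ce^{-3L}$. For the remaining radii, $s_l=a\sqrt{r_l}/\|z_l\|$ satisfies $s_l^2\le a^2/(1-\eta)$ for $l\in\mathcal L$.

Each cell is now described by its indicator $f_i$ on a product of unit spheres. We keep the notation $q_i=Ef_i$ and $q_i^u$ for the conditional probabilities.

*1) Harmonic expansion.* Averaging over $s_lu_l+\sqrt{1-s_l^2}\,v_l$ multiplies a spherical harmonic of degree $j$ by
$$E\big(s_l+\mathrm i\sqrt{1-s_l^2}\,\zeta\big)^j,$$
where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{r_l-1}$. This is the Funk–Hecke formula with Laplace's integral for the Gegenbauer polynomials. Blocks outside $\mathcal L$ are averaged out.

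The bracket has modulus at most one, and $\|\zeta\|_j^2\le j/(r_l-1)$. On the product of spheres, the multiplier at total degree $j$ therefore has modulus at most $(Cj\beta)^{j/2}$. The same bound holds at every total degree above $j$.

We use Beckner's theorem [17]: for $t\ge2$, multiplying the degree-$j$ harmonics on a sphere by $(t-1)^{-j/2}$ is a contraction from $L^2$ to $L^t$. This tensorizes. Hence $\|G\|_t\le(t-1)^{j/2}\|G\|_2$ whenever $G$ has total degree $j$.

Let $\ell_i=\ln(e/q_i)$. Duality with $t=2+\ell_i/j$ bounds the degree-$j$ part of $f_i$:
$$\|f_i^{(j)}\|_2^2\le q_i^2\,[e^2(1+\ell_i/j)]^j.\tag{16}$$
Write $X_i=q_i^u/q_i=1+\sum_{j\ge1}X_{i,j}$, as a function of $u$. Then
$$\|X_{i,j}\|_2^2\le[C(\ell_i+j)\beta]^j.\tag{17}$$

*2) Reduction to variances.* Cells with $q_i<\alpha2^{-B}$ contribute nonpositively to the divergence, so we discard them. For the others, $\ell_i\le J$ and
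$$\ln\frac{q_i}{\tilde q_i^u}\le2\alpha+1-X_i+\frac{(X_i-1)^2}{2(1-\eta)}+J\,1\{X_i<1-\eta\}.\tag{18}$$

Let $\delta=CJ\beta$. By hypothesis, $L\delta/\eta^2$ is bounded by a constant that can be made as small as desired. We have $\|X_{i,j}\|_2^2\le\delta^j$ for $j\le J$. The sum of all higher-degree terms has squared norm at most $(CJ\beta)^J/q_i\le\delta^J\le\eta^2e^{-5L}$. By hypercontractivity,
$$\Big\|\sum_{j=1}^JX_{i,j}\Big\|_{5L}\le\sum_{j\ge1}(5L\delta)^{j/2}\le\frac{\eta}{2e}.$$
Markov's inequality gives $P(X_i<1-\eta)\le5e^{-5L}$. Since $EX_i=1$, (18) yields
$$E_u\mathrm{KL}(q\,\|\,\tilde q^u)\le\frac{\sum_iq_i\operatorname{Var}X_i}{2(1-\eta)}+Ce^{-3L}.\tag{19}$$

*3) The variances.* Cells with $\ln(1/q_i)>B\ln2+y$ have total probability at most $e^{-y}$. Hence $\sum_iq_i\ell_i^k\le CB^k$ for $k=2,3$.

Let $\xi_l$ be the unit vector in block $l$. Degree one contributes
$$\sum_i\frac1{q_i}\sum_{l\in\mathcal L}s_l^2r_l\|E[f_i\xi_l]\|^2\le\frac{a^2}{1-\eta}\,\frac r{r-1}\,I_B.$$
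Here we extended $f_i$ to a function of the directions of Gaussian blocks, and used (2) together with $(E\chi_{r_l})^2\ge r_l-1$.

For degree two, let $f_{i,\mathcal L}^{(2)}$ be the part of $f_i^{(2)}$ that depends only on blocks in $\mathcal L$. Define $\Omega_{\mathcal L}$ as the average over the radii of
$$B^{-2}\sum_i\|f_{i,\mathcal L}^{(2)}\|_2^2/q_i.$$
By (16), $\Omega_{\mathcal L}\le C$. The parts belonging to different single blocks are orthogonal, so $\sum_l\Omega_{\{l\}}\le C$ as well. After averaging over the radii, degree two contributes at most $CB^2\beta^2\Omega_{\mathcal L}$.

By (17) and $\delta\le1/2$, the higher degrees contribute at most
$$C\sum_iq_i\sum_{j\ge3}(\ell_i+j)^3\beta^32^{3-j}+e^{-5L}\le CB^3\beta^3+e^{-5L}.$$
Finally, $B^2a^4+B^3a^6\le C\eta I_Ba^2$. Substitution in (19) proves (11). ∎

## APPENDIX D
## PROOF OF THE LOWER BOUND IN THEOREM 1

Consider a scheme with worst-case error $\mathcal E$. Proposition 1 gives
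$$\mathcal E\ge c\Big[\frac DN+\frac{S^2}{NB}\Big].\tag{20}$$
In particular, $4N^{-3}\le C\mathcal E$.

Set $a^2=p/(NB)$, $k=B\sqrt{N/p}$ and $\eta=1/2$. Use the blocks $\{j:r_l<j\le2r_l\}$, where $r_l$ ranges over the powers of two in $[C_1BL^2,\,p/4]$. For large $C_1$ and $C_0$, Lemma 4 applies, with $\bar r\le p/2$ and $\delta_l=d_{2r_l}$. It gives
$$\sum_{l\in\mathcal L}r_l\delta_l\le Y\exp\left\{C\frac{k^2}{r^2}\Big(\bar\Omega_{\mathcal L}+\frac Br\Big)\right\},\qquad Y=\frac{CNB\,\mathcal E}{p}.$$

Apply this first to all blocks with $r_l\ge k$ together, and then to each block separately. Since $\sum_l(\bar\Omega_{\{l\}}+B/r_l)\le C$, we obtain numbers $\omega_l\ge0$ with
$$\sum_{r_l\ge k}r_l\delta_l\le CY,\qquad r_l\delta_le^{-\omega_l}\le Y,\qquad\sum_lr_l^2\omega_l\le Ck^2.\tag{21}$$

We now construct a feasible point for (3). Associate with block $l$ the indices $2r_l<j\le4r_l$, or all $j>2r_l$ if it is the last block. These indices are at most $8r_l$ and satisfy $d_j\le\delta_l$. For them, put
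$$t_j=\begin{cases}\omega_l+\ln(k/r_l),&r_l<k,\\0,&r_l\ge k.\end{cases}$$
By (21) and summation of geometric series, they contribute at most $Ck^2$ to $\sum_jjt_j$, and at most $CY$ to $\sum_jd_je^{-t_j}$.

Every remaining index is at most $CBL^2$. This includes the case in which there are no blocks. Give these indices $t_j=\ln p$. By (1), they cost at most $CB^2L^5\le Ck^2$, and they leave residual power at most $D/p\le S^2/p$.

Hence $T(Ck^2)\le CY+S^2/p$. Together with (20), this proves the lower bound. ∎

## APPENDIX E
## PROOF OF THEOREM 2

Along the sequence $L\to\infty$, so Lemma 1 eventually applies for any fixed $\epsilon$.

*Part 1.* Apply Lemma 1 in the standard basis with all $N$ sensors. Since $(\sum_i\sigma_i)^2\le pr$, letting $\epsilon\to0$ gives the upper bound.

For the lower bound, use Lemma 4 with a single block of size $r$ and $a^2=\zeta p/N$, where $\zeta$ and $\eta$ are fixed. Its conditions eventually hold, because $r^2\ge N/p\ge L^5$. Since $N/r^2=o(p)$, (12) gives
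$$\frac{p-r}{2}\ln\left(1+\frac{\zeta pr}{N(\mathcal M+4N^{-3})}\right)\le\frac{(1+C\eta)\zeta p}{\pi}+o(p).$$
Therefore
$$\limsup\frac{pr}{N\mathcal M}\le\frac{e^{2(1+C\eta)\zeta/\pi}-1}{\zeta}.$$
The right side tends to $2/\pi$ as $\eta,\zeta\to0$.

*Part 2.* Proposition 1 gives the lower bound. For the upper bound, use the scheme of Section V.

On the event of Lemma 2, the initial pilot and all rounds together need $O(pL^2+pr^2\ln p)=o(N)$ sensors. The final level is therefore at most $Cr/p^2$. Since $h\le r$ and every $\sigma_i\le1$, (9) gives
$$\sum_i\sigma_i\le r+1+Cr/\sqrt p.$$
The complementary event adds $O(r)$ to $E(\sum_i\sigma_i)^2$. Applying (4) and letting $\epsilon\to0$ completes the proof. ∎
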